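\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[State Probabilities of Mixed Time-Changed Erlang Queue]{On the State Probabilities of Mixed Time-Changed Erlang Queue: A Random Walk Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the results of Pote and Kataria on the state probabilities of the initially empty mixed time-changed Erlang queue, namely, their governing system of fractional differential equations and their explicit series. The queue is written as a reflected random walk observed after an independent number of steps. The system then comes from one step of the walk, and the series come from two classical identities for its record minima, each proved in a few lines. Neither the generating function nor the known transient solution of the Erlang queue is used. The series are defined when the larger stable index has positive weight, and the remaining case reduces to this one by relabelling.
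\end{abstract}
\maketitle

\section{Introduction}
In the Erlang queue, customers reach a single server at the epochs of a Poisson process of rate $\lambda>0$. Each of them needs $k$ independent phases of service, and a phase lasts for an exponential time of rate $k\mu>0$.

Its transient behaviour was determined by Luchak (1958) and Griffiths {\it et al.} (2006). Cahoy {\it et al.} (2015) time-changed the $M/M/1$ queue with an inverse stable subordinator, and Ascione {\it et al.} (2020) did the same for the Erlang queue. Pote and Kataria (2025b) used an inverse mixed stable subordinator instead. Their main results are a system of fractional differential equations for the state probabilities and explicit series for these probabilities.

Let $\mathcal{Q}(t)=(n,s)$ if there are $n\geq1$ customers in the Erlang queue at time $t$ and the one in service has $s$ phases left, $1\leq s\leq k$. Let $\mathcal{Q}(t)=(0,0)$ if the queue is empty, and assume that $\mathcal{Q}(0)=(0,0)$. The total number of phases left is $\mathcal{L}(t)=k(n-1)+s$ in the first case and $\mathcal{L}(t)=0$ in the second, and it determines $\mathcal{Q}(t)$. The Markov chain $\{\mathcal{L}(t)\}_{t\geq0}$ jumps by $k$ at rate $\lambda$ and, when it is positive, by $-1$ at rate $k\mu$.

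The existing proof of the explicit series has two stages. First, the Erlang queue is solved through its generating function. This takes Rouch\'e's theorem, Lagrange's expansion and a comparison of coefficients (see Pote and Kataria (2025a), Section 2, for a detailed account). Then, the solution is inserted in a subordination integral, the resulting double integrals are evaluated with Lemma 5.4 of Ascione {\it et al.} (2020), and a triple series of Laplace transforms is inverted. The governing system needs a separate computation with generating functions.

In this paper, we prove Theorems 3.1, 3.2 and 3.3 of Pote and Kataria (2025b), under the same numbers, directly from the definition of the queue. The time change affects only the number of steps taken by a reflected random walk. So, every term of the explicit series is the probability of an event for the walk multiplied by the probability of a given number of steps, and it suffices to identify these events. This replaces both stages, and the convergence of the series needs no estimate. We also show that the state probabilities are differentiable, as the Caputo derivative requires. We do not treat the later results of that paper, on the mean queue length and the various time distributions.

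The ideas that we combine are known. Running a discrete chain with a Poisson clock is the uniformization of Jensen (1953), and the random walk approach to the $M/M/1$ queue goes back to Champernowne (1956). For Markovian queues with batch arrivals, of which $\{\mathcal{L}(t)\}_{t\geq0}$ is one, Gupta and Sen (1996) and Krinik and Mohanty (2010) obtained transient probabilities by counting lattice paths. Butt {\it et al.} (2023) wrote the fractional $M/M/1$ queue as a discrete chain run by a fractional Poisson process and deduced its governing equations; see also Ascione and Caputo (2026). For general Markov processes and subordinators, such equations are proved in Chen (2017), with the derivative placed outside the convolution. Our Proposition \ref{record} is the hitting time theorem (see Tak\'acs (1967)), and we prove it by Dyson's argument for the Hunt--Dyson formula in Kac (1954). Proposition \ref{tail} is a standard first passage decomposition. Our contribution is to show that these few facts give the three theorems completely.

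Section \ref{prelim} contains an elementary inversion lemma and the distribution of the number of steps. The three theorems are proved in Section \ref{main}.

\section{Preliminaries}\label{prelim}
Throughout, $0<\alpha_2<\alpha_1<1$, $c_1\geq0$, $c_2\geq0$ and $c_1+c_2=1$. For $z>0$, we put
\[
\theta=\lambda+k\mu,\quad \gamma=\alpha_1-\alpha_2,\quad \phi(z)=c_1z^{\alpha_1}+c_2z^{\alpha_2},\quad x=z^{-\alpha_1},\quad y=z^{-\gamma}
\]
and
\begin{equation}\label{sigma}
\sigma=\frac{\theta}{\theta+\phi(z)}=\frac{\theta x}{c_1+\theta x+c_2y}.
\end{equation}

We write $\tilde f$ for the Laplace transform of $f$ and $f^{*(N)}$ for its $N$-fold convolution. Two textbook facts are needed (see Doetsch (1974)). First, right-continuous functions on $(0,\infty)$ are equal if their transforms converge absolutely and agree for all large $z$. We refer to this as uniqueness. Second, if two functions are continuous on $(0,\infty)$ and have absolutely convergent transforms, then the same holds for their convolution, whose transform is the product of theirs.

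\subsection{Mittag-Leffler function}
We begin with a case of the classical rule for termwise inversion.

\begin{lemma}\label{inversion}
Let $\beta>0$, and let $H(x,y)=\sum_{i,h\geq0}b_{i,h}x^iy^h$ be analytic at the origin. Then,
\begin{equation}\label{series}
v(t)=t^{\beta-1}\sum_{i,h\geq0}\frac{b_{i,h}\,t^{\alpha_1i+\gamma h}}{\Gamma(\beta+\alpha_1i+\gamma h)}
\end{equation}
is continuous on $(0,\infty)$. For large $z$, its Laplace transform converges absolutely and equals $z^{-\beta}H(z^{-\alpha_1},z^{-\gamma})$.
\end{lemma}
\begin{proof}
We have $|b_{i,h}|\leq K^{i+h+1}$ for some $K>0$. As $\alpha_1i+\gamma h\geq\gamma(i+h)$, the denominators in \eqref{series} outgrow every geometric sequence in $i+h$. So, the double series converges absolutely and uniformly on bounded intervals. The $(i,h)$th term of $v$ has constant sign, and its transform is $z^{-\beta}b_{i,h}x^iy^h$. These transforms are absolutely summable once $Kx<1$ and $Ky<1$, so Fubini's theorem applies.
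\end{proof}

For an integer $h\geq0$, the three-parameter Mittag-Leffler function is
\[
E^{h+1}_{\alpha,\beta}(u)=\sum_{i=0}^{\infty}\binom{i+h}{i}\frac{u^i}{\Gamma(\alpha i+\beta)},\quad \alpha>0,\ \beta>0.
\]
Let $c_1>0$ and take $H(x,y)=c_1/(c_1+\theta x+c_2y)$, so that $b_{i,h}=\binom{i+h}{i}(-\theta/c_1)^i(-c_2/c_1)^h$. Lemma \ref{inversion} gives the known pair (see Haubold {\it et al.} (2011), Eq. (17.6))
\begin{equation}\label{F}
F_\beta(t)=t^{\beta-1}\sum_{h=0}^{\infty}\Big(-\frac{c_2}{c_1}\Big)^ht^{\gamma h}E^{h+1}_{\alpha_1,\beta+\gamma h}\Big(-\frac{\theta}{c_1}t^{\alpha_1}\Big),\qquad
\tilde F_\beta(z)=\frac{c_1z^{\alpha_1-\beta}}{\theta+\phi(z)}.
\end{equation}
For $N\geq1$, the functions used by Pote and Kataria (2025b) are $f_N=F_{\alpha_1+(1-\alpha_1)/N}$ and $g_N=F_{\alpha_1+(1-\alpha_2)/N}$. They occur only in the combination
\begin{equation}\label{W}
W_N(t)=\frac{c_1f_N^{*(N)}(t)+c_2g_N^{*(N)}(t)}{c_1^N}.
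\end{equation}
This function is continuous on $(0,\infty)$, and by \eqref{F},
\begin{equation}\label{Wlt}
\tilde W_N(z)=\frac{c_1z^{\alpha_1-1}+c_2z^{\alpha_2-1}}{(\theta+\phi(z))^N}=\frac{\phi(z)}{z}\,\frac{\sigma^N}{\theta^N}.
\end{equation}

\subsection{Fractional derivative}
The Caputo derivative of order $0<\alpha<1$ and the operator $\mathcal{D}$ are given by
\[
\frac{\mathrm{d}^\alpha}{\mathrm{d}t^\alpha}f(t)=\int_0^t\frac{(t-u)^{-\alpha}}{\Gamma(1-\alpha)}f'(u)\,\mathrm{d}u,\qquad
\mathcal{D}=c_1\frac{\mathrm{d}^{\alpha_1}}{\mathrm{d}t^{\alpha_1}}+c_2\frac{\mathrm{d}^{\alpha_2}}{\mathrm{d}t^{\alpha_2}}.
\]
The kernel $t^{-\alpha}/\Gamma(1-\alpha)$ has transform $z^{\alpha-1}$. Hence, if $f'=v$ with $v$ as in Lemma \ref{inversion}, then $\mathcal{D}f$ is continuous on $(0,\infty)$ and
\begin{equation}\label{Dlt}
\widetilde{\mathcal{D}f}(z)=\frac{\phi(z)}{z}\,\tilde v(z).
\end{equation}

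\subsection{Mixed stable subordinator and its inverse}
Let $\{D(t)\}_{t\geq0}$ be the subordinator with $\mathbb{E}(e^{-zD(t)})=e^{-t\phi(z)}$. Its inverse $Y(t)=\inf\{u\geq0:D(u)>t\}$ is finite, non-decreasing and right-continuous, and $Y(0)=0$. Let $\{\Pi(t)\}_{t\geq0}$ be an independent Poisson process of rate $\theta$ with jump times $\tau_1<\tau_2<\cdots$, and put
\[
J(t)=\Pi(Y(t)),\qquad w_j(t)=\Pr(J(t)=j),\quad j\geq0.
\]
The process $\{J(t)\}_{t\geq0}$ starts at $0$ and has right-continuous, integer-valued paths. So, each $w_j$ is right-continuous. Its transform is well known (see Meerschaert {\it et al.} (2011), Beghin (2012)), and we include the derivation.

\begin{lemma}
For $j\geq0$, we have
\begin{equation}\label{wlt}
\tilde w_j(z)=\frac{\sigma^j-\sigma^{j+1}}{z}=\frac{\phi(z)}{\theta z}\,\sigma^{j+1}.
\end{equation}
If $c_1>0$, then
\begin{equation}\label{wW}
w_j(t)=\theta^jW_{j+1}(t),\quad t>0.
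\end{equation}
\end{lemma}
\begin{proof}
For $j\geq1$, the definition of $Y(t)$ gives
\[
\{\tau_j<Y(t)\}\subseteq\{D(\tau_j)\leq t\}\subseteq\{\tau_j\leq Y(t)\}=\{J(t)\geq j\}.
\]
These events have the same probability, since $\tau_j$ has a density and is independent of $Y(t)$. Thus, the transform of $\Pr(J(t)\geq j)$ is
\[
z^{-1}\mathbb{E}(e^{-zD(\tau_j)})=z^{-1}\mathbb{E}(e^{-\tau_j\phi(z)})=\sigma^j/z.
\]
The value $\sigma^j/z$ is also correct for $j=0$, and \eqref{wlt} follows by taking differences. Now \eqref{Wlt} and uniqueness give \eqref{wW}.
\end{proof}

\section{Mixed Time-Changed Erlang Queue}\label{main}
The mixed time-changed Erlang queue is $\{\mathcal{Q}(Y(t))\}_{t\geq0}$, where $\mathcal{Q}$ and $Y$ are independent. We suppress $\alpha_1$ and $\alpha_2$ in the notation for its state probabilities and write
\[
P_\ell(t)=\Pr(\mathcal{L}(Y(t))=\ell),\qquad p_0(t)=P_0(t),\qquad p_{n,s}(t)=P_{k(n-1)+s}(t).
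\]

Let $\xi_1,\xi_2,\dots$ be independent of each other and of $(\Pi,D)$, with $\Pr(\xi_i=k)=\lambda/\theta$ and $\Pr(\xi_i=-1)=k\mu/\theta$. For $j\geq0$, put
\[
S_j=\xi_1+\dots+\xi_j,\qquad M_j=\max_{0\leq i\leq j}(-S_i),\qquad X_j=S_j+M_j,
\]
where $S_0=0$. From $M_{j+1}=\max\{M_j,-S_{j+1}\}$, we get
\begin{equation}\label{step}
X_0=0,\qquad X_{j+1}=\max\{X_j+\xi_{j+1},0\}.
\end{equation}
So, $X_{\Pi(t)}$ is a Markov chain with the same initial state and jump rates as $\mathcal{L}(t)$, and we may take $\mathcal{L}(Y(t))=X_{J(t)}$. In particular, $P_\ell$ is right-continuous, and
\begin{equation}\label{mix}
P_\ell(t)=\sum_{j=0}^{\infty}u_j(\ell)w_j(t),\quad\text{where } u_j(\ell)=\Pr(X_j=\ell).
\end{equation}
Both $P_\ell$ and $u_j(\ell)$ vanish for $\ell<0$.

\begin{theorem}\label{system}
Let $c_1\geq0$, $c_2\geq0$ and $c_1+c_2=1$. The state probabilities are absolutely continuous on bounded intervals and continuously differentiable on $(0,\infty)$. For every $t>0$, they satisfy
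\begin{align*}
\mathcal{D}p_0(t)&=-\lambda p_0(t)+k\mu p_{1,1}(t),\\
\mathcal{D}p_{1,s}(t)&=-\theta p_{1,s}(t)+k\mu p_{1,s+1}(t),\quad 1\leq s\leq k-1,\\
\mathcal{D}p_{1,k}(t)&=-\theta p_{1,k}(t)+k\mu p_{2,1}(t)+\lambda p_0(t),\\
\mathcal{D}p_{n,s}(t)&=-\theta p_{n,s}(t)+k\mu p_{n,s+1}(t)+\lambda p_{n-1,s}(t),\quad 1\leq s\leq k-1,\ n\geq2,\\
\mathcal{D}p_{n,k}(t)&=-\theta p_{n,k}(t)+k\mu p_{n+1,1}(t)+\lambda p_{n-1,k}(t),\quad n\geq2,
\end{align*}
where $\theta=\lambda+k\mu$. The initial values are $p_0(0)=1$ and $p_{n,s}(0)=0$.
\end{theorem}
\begin{proof}
If $c_1=0$, then replacing $(c_1,c_2,\alpha_1,\alpha_2)$ by $(1,0,\alpha_2,\alpha_2/2)$ changes neither $\phi$ nor $\mathcal{D}$. So, let $c_1>0$. The initial values follow from $J(0)=0$.

Fix $\ell\geq0$ and put $d_j=u_{j+1}(\ell)-u_j(\ell)$. By \eqref{mix} and \eqref{wlt},
\[
z\tilde P_\ell(z)-P_\ell(0)=\sum_{j=0}^{\infty}d_j\sigma^{j+1}.
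\]
As $|d_j|\leq1$, the series $\sum_jd_j\sigma^j$ is analytic in $|\sigma|<1$. By \eqref{sigma}, the right hand side therefore has the form $z^{-\alpha_1}H(x,y)$ with $H$ analytic at the origin. So, it is the transform of a function $v$ as in Lemma \ref{inversion}, and uniqueness gives $P_\ell(t)=P_\ell(0)+\int_0^tv(u)\,\mathrm{d}u$. This is the asserted regularity.

By \eqref{Dlt} and \eqref{wlt}, the transform of $\mathcal{D}P_\ell$ is $\sum_j\theta d_j\tilde w_j(z)$. The recursion \eqref{step} gives
\[
\theta d_j=-(\lambda+k\mu\mathbf{1}_{\{\ell>0\}})u_j(\ell)+k\mu u_j(\ell+1)+\lambda u_j(\ell-k).
\]
Hence, by \eqref{mix} and uniqueness,
\[
\mathcal{D}P_\ell(t)=-(\lambda+k\mu\mathbf{1}_{\{\ell>0\}})P_\ell(t)+k\mu P_{\ell+1}(t)+\lambda P_{\ell-k}(t),\quad t>0.
\]
The case $\ell=0$ is the first equation, and $\ell=k(n-1)+s$ gives the other four.
\end{proof}

For the explicit series, it remains to compute $u_j(\ell)$. For $a\geq1$, let $R_a$ be the event that $a$ is a record time, that is, $S_a<S_i$ for all $0\leq i<a$. The walk descends by unit steps. So, $M_a-M_{a-1}$ is the indicator of $R_a$, and $S_a$ takes the values $-1,-2,\dots$ at the successive record times. For $m\geq1$ and $r\geq0$, put
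\[
a_{m,r}=m+r(k+1),\qquad A_{m,r}=\frac{m\,(a_{m,r}-1)!}{r!\,(m+rk)!}\,\lambda^r(k\mu)^{m+rk-1}.
\]

\begin{proposition}\label{record}
For $a\geq1$ and $m\geq1$, we have
\[
\Pr(R_a,\,S_a=-m)=\frac{m}{a}\Pr(S_a=-m)=
\begin{cases}
k\mu A_{m,r}/\theta^a,& a=a_{m,r}\text{ for some }r\geq0,\\
0,&\text{otherwise}.
\end{cases}
\]
\end{proposition}
\begin{proof}
A path that ends at $-m$ with $r$ upward steps has $m+rk$ downward steps. So, the second equality is a binomial probability.

For the first, we may assume that $\Pr(S_a=-m)>0$. On $\{S_a=-m\}$, the index $i=0$ can be dropped from the maximum that defines $M_a$. Thus,
\[
M_a=-\xi_1+M',\quad\text{where } M'=\max_{1\leq i\leq a}\big(-(\xi_2+\dots+\xi_i)\big).
\]
Here, $M'$ is the same function of $(\xi_2,\dots,\xi_a)$ as $M_{a-1}$ is of $(\xi_1,\dots,\xi_{a-1})$. Given $S_a=-m$, the steps $\xi_1,\dots,\xi_a$ are exchangeable. Therefore, $M'$ and $M_{a-1}$ have the same conditional mean, and
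\[
\Pr(R_a\,|\,S_a=-m)=\mathbb{E}(M_a-M_{a-1}\,|\,S_a=-m)=\mathbb{E}(-\xi_1\,|\,S_a=-m)=\frac{m}{a}.\qedhere
\]
\end{proof}

\begin{theorem}\label{zero}
Let $c_1>0$, and let $W_N$ be as in \eqref{W}. Then,
\[
p_0(t)=\sum_{m=1}^{\infty}\sum_{r=0}^{\infty}A_{m,r}W_{a_{m,r}}(t),\quad t>0.
\]
\end{theorem}
\begin{proof}
As $R_a=\{X_{a-1}=0,\ \xi_a=-1\}$, we have $\theta\Pr(R_a)=k\mu u_{a-1}(0)$. By \eqref{mix} and \eqref{wW},
\[
p_0(t)=\frac{1}{k\mu}\sum_{a=1}^{\infty}\theta^a\Pr(R_a)W_a(t).
\]
All the terms are non-negative. Now write $\Pr(R_a)=\sum_{m\geq1}\Pr(R_a,\,S_a=-m)$ and apply Proposition \ref{record}.
\end{proof}

The record times also account for the difference between the reflected walk and the free walk.

\begin{proposition}\label{tail}
For $j\geq0$ and $\ell\geq1$, we have
\begin{equation}\label{taileq}
\Pr(X_j\geq\ell)=\Pr(S_j\geq\ell)+\sum_{a=1}^{j}\Pr(R_a)\Pr(S_{j-a}=\ell).
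\end{equation}
\end{proposition}
\begin{proof}
Since $X_j=S_j+M_j\geq S_j$, we have
\[
\Pr(X_j\geq\ell)-\Pr(S_j\geq\ell)=\Pr(1\leq\ell-S_j\leq M_j).
\]
As $a$ runs through the record times up to $j$, the variable $-S_a$ runs through $1,2,\dots,M_j$. So, the last event is the disjoint union of the events $R_a\cap\{S_j-S_a=\ell\}$, $1\leq a\leq j$. Finally, $S_j-S_a$ is independent of $R_a$ and is distributed as $S_{j-a}$.
\end{proof}

For $n\geq1$, $1\leq s\leq k$ and $i\geq0$, put
\[
\delta_i^{n,s}=n-s+(i+1)(k+1),\qquad B_i^{n,s}=\binom{\delta_i^{n,s}-1}{n+i}\lambda^{n+i}(k\mu)^{k(i+1)-s}.
\]
Let $(n',s')$ be the state with one more phase than $(n,s)$. It is $(n,s+1)$ if $s<k$, and $(n+1,1)$ if $s=k$.

\begin{theorem}\label{general}
Let $c_1>0$, $n\geq1$ and $1\leq s\leq k$. Then, for $t>0$,
\begin{align*}
p_{n,s}(t)=\sum_{i=0}^{\infty}B_i^{n,s}W_{\delta_i^{n,s}}(t)
&+k\mu\sum_{i=0}^{\infty}\sum_{m=1}^{\infty}\sum_{r=0}^{\infty}B_i^{n,s}A_{m,r}W_{\delta_i^{n,s}+a_{m,r}}(t)\\
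&-k\mu\sum_{i=0}^{\infty}\sum_{m=1}^{\infty}\sum_{r=0}^{\infty}B_i^{n',s'}A_{m,r}W_{\delta_i^{n',s'}+a_{m,r}}(t).
\end{align*}
Each of the three series has non-negative terms and sum at most $1$.
\end{theorem}
\begin{proof}
Let $\ell=k(n-1)+s$. Subtracting \eqref{taileq} for $\ell+1$ from \eqref{taileq} for $\ell$ gives
\[
u_j(\ell)=\Pr(S_j=\ell)+\sum_{a=1}^{j}\Pr(R_a)\Pr(S_{j-a}=\ell)-\sum_{a=1}^{j}\Pr(R_a)\Pr(S_{j-a}=\ell+1).
\]
By \eqref{taileq}, each of the three expressions on the right lies in $[0,1]$. So, multiplying by $w_j(t)=\theta^jW_{j+1}(t)$ and summing over $j$ produces three non-negative series, each with sum at most $1$. With $q_\delta(\ell)=\theta^{\delta-1}\Pr(S_{\delta-1}=\ell)$, they are
\begin{align}\label{three}
p_{n,s}(t)=\sum_{\delta\geq1}q_\delta(\ell)W_\delta(t)
&+\sum_{a,\delta\geq1}\theta^a\Pr(R_a)\,q_\delta(\ell)W_{\delta+a}(t)\nonumber\\
&-\sum_{a,\delta\geq1}\theta^a\Pr(R_a)\,q_\delta(\ell+1)W_{\delta+a}(t).
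\end{align}
A path that ends at $\ell$ has $n+i$ upward steps and $k(i+1)-s$ downward steps for some $i\geq0$, and its length is then $\delta_i^{n,s}-1$. Hence, $q_\delta(\ell)=B_i^{n,s}$ if $\delta=\delta_i^{n,s}$, and $q_\delta(\ell)=0$ for all other $\delta$. The same holds for $\ell+1$ with $(n',s')$ in place of $(n,s)$. Inserting these values and Proposition \ref{record} in \eqref{three} gives the theorem.
\end{proof}

\begin{remark}
In Pote and Kataria (2025b), $a_{m,r}$ and $A_{m,r}$ carry a superscript $0$, and
\begin{align*}
C^{n,s}_{i,m,r}&=k\mu B_i^{n,s}A_{m,r},&\nu^{n,s}_{i,m,r}&=\delta_i^{n,s}+a_{m,r},\\
D^{n,s}_{i,m,r}&=k\mu B_i^{n',s'}A_{m,r},&\pi^{n,s}_{i,m,r}&=\delta_i^{n',s'}+a_{m,r}.
\end{align*}
So, Theorems \ref{zero} and \ref{general} agree with theirs term by term, once the misprinted convolution power $b_i^{n,s}$ in their first series for $p_{n,s}$ is read as $\delta_i^{n,s}$. The condition $c_1>0$ is implicit there, as their formulas divide by $c_1$. By \eqref{wW} and the right-continuity of $w_j$, both formulas also hold at $t=0$ with $W_N(0)=W_N(0+)$. Transforming the non-negative series termwise gives their Propositions 3.1 and 3.2.
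\end{remark}

\begin{remark}
For $c_1=1$, Eq. \eqref{Wlt} and Lemma \ref{inversion} with $H=(1+\theta x)^{-N}$ give
\[
W_N(t)=t^{\alpha_1(N-1)}E^N_{\alpha_1,\alpha_1(N-1)+1}(-\theta t^{\alpha_1}).
\]
Theorems \ref{zero} and \ref{general} then become the series in Theorems 5.1 and 5.5 of Ascione {\it et al.} (2020). By the relabelling in the proof of Theorem \ref{system}, the same series hold for $c_1=0$ with $\alpha_2$ in place of $\alpha_1$.
\end{remark}

\end{document}
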